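\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FP}{\mathsf{FP}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\sev}{\mathrm{SEV}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A phase transition for scaled multiple comparison procedures
with equicorrelated two-sided Gaussian tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $m$ null hypotheses are tested, the step-up procedure with thresholds
$\alpha r^\gamma/m$ lies between the Bonferroni procedure ($\gamma=0$) and the
linear step-up procedure ($\gamma=1$). For independent tests it keeps the Scaled
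Expected Value $\sev=\E[\FP/(R\vee1)^\gamma]$ at or below $\alpha$. We determine
how much of this guarantee is left for two-sided Gaussian tests with a common
correlation $\rho$. For fixed $\alpha,\gamma,\rho\in(0,1)$ and $m\to\infty$, the
largest value of $\sev/\alpha$ over all mean vectors tends to a finite limit
greater than one if $\gamma(1+\rho)<1$, grows like $(\log m)^{1/4}$ if
$\gamma(1+\rho)=1$, and grows like $(\log m)^{1/2}$ if $\gamma(1+\rho)>1$. We
obtain the exact constant in all three cases. In particular, the recommended
default $\gamma=1/2$ is the largest exponent below one for which the SEV stays
bounded in $m$ at every common correlation. If unequal positive correlations are
allowed, the SEV can diverge for every $\gamma\in(0,1)$.
\end{abstract}

\section{Introduction}

A multiple comparison procedure applied to $m$ hypotheses makes $R=\TP+\FP$
rejections, of which $\FP$ fall among the $m_0$ true null hypotheses and $\TP$
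among the $m_1$ alternatives. The scaled error rates of \citet{Mesk2011} compare
$\FP$ with a non-decreasing function of $R$. For the power functions, the Scaled
Expected Value is
\[
\sev=\E\left[\frac{\FP}{(R\vee1)^\gamma}\right],\qquad 0\le\gamma\le1,
\]
and the matching procedure $\SU_\gamma$ is the step-up procedure with thresholds
$\alpha r^\gamma/m$. The family joins the Bonferroni procedure to the linear
step-up (LSU) procedure of \citet{BH1995}. \citet{Mesk2013} studied the choice of
$\gamma$ under the loss $\lambda\E[\FP]-\E[\TP]$. From simulations with
independent Gaussian statistics, they recommended an intermediate exponent, with
$\gamma=1/2$ as a default.

This paper asks how far the error guarantee of an intermediate exponent extends to
correlated Gaussian statistics. \citet{Mesk2011} proved that $\sev\le\alpha$ under
independence and under the positive regression dependence of \citet{BY2001}. This
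covers one-sided Gaussian tests with non-negative correlations, but it does not
cover two-sided tests. For general dependence they used the reshaping method of
\citet{BR2008}, with a correction factor of order $\log m$.

The two ends of the family need no correction that grows with $m$. The Bonferroni
procedure is valid under any dependence. The LSU procedure can exceed its level
for correlated two-sided Gaussian tests \citep{Dobriban2026}, but the ratio
$\mathrm{FDR}/\alpha$ never exceeds $1/\alpha$. \citet{Lei2026} showed that its
supremum over all $m$ and all one-factor Gaussian models is asymptotic to
$\sqrt{\log(1/\alpha)}/(2\sqrt\pi)$ as $\alpha\to0$. One might expect the same
boundedness in $m$ between the two ends. We show that it fails already when all
correlations equal $\rho$, and that it fails there exactly when
$1/(1+\rho)\le\gamma<1$.

We use several earlier ideas. The replacement of a step-up threshold by a
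deterministic crossing point is due to \citet{GW2002}, and \citet{FDR2007} applied
it conditionally on a common factor. Alternatives that move against the null
statistics drive the example of \citet{Dobriban2026}. \citet{Lei2026} spreads the
effects so that the threshold follows the factor, and our construction in
Section~\ref{sec:spread} adapts this idea. His construction is free to choose the
loadings. When the loadings are equal and fixed, the speed at which the threshold
can follow the factor is limited, whatever the effects are. This limit causes the
phase transition.

We state the results and discuss the choice of $\gamma$ in
Section~\ref{sec:main}. In Section~\ref{sec:asym} we derive an asymptotic formula
for the SEV and evaluate it in particular cases, which gives the lower bounds.
Section~\ref{sec:upper} proves the matching upper bounds.

\section{The worst-case SEV}\label{sec:main}

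\subsection{Model and criterion}

Let $W,Z_1,\dots,Z_m$ be independent unit Gaussians. We observe
\begin{equation}\label{eq:model}
X_i=\mu_i+aW+\sigma Z_i,\qquad a=\sqrt\rho,\quad \sigma=\sqrt{1-\rho},
\end{equation}
and test $\mu_i=0$ with the p-value $2\Pb(|X_i|)$, where $\Pb=1-\Phi$. Define the
critical values $z_1>\dots>z_m>0$ by $2\Pb(z_r)=\alpha r^\gamma/m$. The procedure
$\SU_\gamma$ rejects the hypotheses with $|X_i|\ge z_R$, where $R$ is the largest
$r$ such that at least $r$ of the $|X_i|$ reach $z_r$. It rejects nothing if there
is no such $r$. Our criterion is the worst-case inflation
\[
K_m=\sup_{\mu\in\mathbb{R}^m}\frac{\sev}{\alpha}.
\]
We write $\varphi$ for the unit Gaussian density, $x^+=\max(x,0)$, $\pi_0=m_0/m$
and
\[
b=1-\gamma(1-\rho).
\]

\begin{theorem}\label{thm:main}
Fix $\alpha,\gamma,\rho\in(0,1)$ in the model \eqref{eq:model} and let
$m\to\infty$.
\begin{enumerate}
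\item[(i)] If $\gamma(1+\rho)<1$, then $K_m\to K^*>1$, where
\[
K^*=1+\frac{\gamma\rho}{2}\left\{\frac1{1-\gamma(1+\rho)}
-\frac1b\left[1-\Big(1-b+\frac{b^2(1-\rho)^2}{4\rho^2}\Big)^{-1/2}\right]^+\right\}.
\]
\item[(ii)] If $\gamma(1+\rho)=1$, then
\[
K_m\sim\frac J4\,\big\{\gamma^2\rho(1-\rho)\log m\big\}^{1/4},\qquad
J=\sup_{y_0\in\mathbb{R}}\int_0^\infty\frac{\varphi(y-y_0)}{\sqrt y}\,dy .
\]
\item[(iii)] If $\gamma(1+\rho)>1$, then
\[
K_m\sim\frac12\left[b^{-1/2}-\Big(1-\frac{1-\rho}{\gamma(1+\rho)^2}\Big)^{-1/2}\right]
\left\{\frac{\rho(1-\gamma)\log m}{\pi(1-\rho)}\right\}^{1/2},
\]
and the square bracket is positive.
\end{enumerate}
In cases (i) and (ii) the same holds if the supremum is restricted to vectors
whose non-zero means are all equal.
\end{theorem}

\subsection{Choice of the exponent $\gamma$}

The limit $K^*$ does not depend on $\alpha$. In case (i), the procedure run at
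level $\alpha/K^*$ therefore has a worst-case SEV tending to exactly $\alpha$. In
cases (ii) and (iii), no constant reduction of the level keeps the SEV bounded.

Case (i) holds for every $\rho\in(0,1)$ if and only if $\gamma\le1/2$. The default
of \citet{Mesk2013} is thus the most liberal intermediate exponent that can be
repaired, at each common correlation, by a factor not depending on $m$. For
$\rho\ge1/3$ the positive part in $K^*$ vanishes, and $\gamma=1/2$ gives
\[
K^*=1+\frac{\rho}{2(1-\rho)} .
\]
This equals $1.5$ at $\rho=0.5$ and $5.5$ at $\rho=0.9$.

The boundedness for $\gamma\le1/2$ does not extend to all positive correlations.

\begin{proposition}\label{prop:unequal}
Fix $\alpha,\gamma\in(0,1)$. There is an $a_1\in(0,1)$ with the following
property. Let the null statistics follow \eqref{eq:model} with $\rho=1/2$, and let
the alternatives be $X_j=\mu_j+a_1W+(1-a_1^2)^{1/2}Z_j$. For suitable $m_1$ and
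means, $\SU_\gamma$ has $\liminf_{m\to\infty}\sev/\sqrt{\log m}>0$.
\end{proposition}

\section{Asymptotic behaviour of the SEV}\label{sec:asym}

\subsection{General results}

Throughout, $m$ is large. The positive constants $c$ and $C$ may change from line
to line. They, and all $O$ and $o$ terms, depend only on $\alpha,\gamma,\rho$ and
on auxiliary parameters declared fixed. In particular, they are uniform in $\mu$.
Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put
\[
\ell=z_m\sim\sqrt{2(1-\gamma)\log m},\qquad \eta=\ell^{-1/2},\qquad D=\ell^{1/4}.
\]
Note that $z_1\sim\ell/\sqrt{1-\gamma}$. The hazard rate $\Lambda=\varphi/\Pb$ is
increasing, and we use the standard estimates
\[
x^+\le\Lambda(x)\le x^++1,\qquad
-\log\Pb(x)=\tfrac12(x^+)^2+O(\log(2+x^+)).
\]

The number of rejections required at the critical value $z$, and its Gaussian
quantile, are
\[
r(z)=\{2m\Pb(z)/\alpha\}^{1/\gamma},\qquad h(z)=\Pb^{-1}\{r(z)/(2m)\}.
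\]
Thus $r(z_r)=r$ and $h(\ell)=0$. For $t\ge1$ define
\[
H(t)=\sqrt{\frac{t^2-1}{\gamma}},\qquad U(t)=\frac{\gamma H(t)}{\sigma t},
\qquad\text{so that}\qquad
H'=\frac1{\sigma U},\quad U'=\frac{\gamma}{\sigma^2t^3U}.
\]
The tail estimate gives, for $\ell\le z\le z_1$,
\begin{equation}\label{eq:h}
h(z)^2=\ell^2H(z/\ell)^2+O(\log\ell),\qquad h(z)=\ell H(z/\ell)+O(\sqrt{\log\ell}).
\end{equation}
The increasing function $U$ equals $\gamma$ at $t_+=b^{-1/2}$. Fix $t_*$ with
$t_+<t_*<(1-\gamma)^{-1/2}$ and $U(t_*)<1$, and let $\cZ=[\ell,t_*\ell]$. On $\cZ$
we have $r(z)\ge m^c$.

For a true null hypothesis $i$, let $R_i$ be the number of rejections when its
p-value is replaced by zero, and let $T_i=z_{R_i}$. The first two lemmas use only
that the statistics are independent given $W$ and that the null statistics have
the form \eqref{eq:model}. The first is the usual leave-one-out calculation
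\citep[see, for example,][]{BY2001,RV2011}.

\begin{lemma}\label{lem:loo}
Let $k(z,w)=\varphi(w)\Pb\{(z-aw)/\sigma\}/\Pb(z)$. Then
\begin{equation}\label{eq:loo}
\frac{\sev}{\alpha}=\frac1{2m}\sum_{i:\mu_i=0}\int
\E\big[k(T_i,w)+k(T_i,-w)\mid W=w\big]\,dw .
\end{equation}
Moreover $k\le1/\sigma$, and uniformly in $w$, $z\ge\ell$ and $|z'-z|\le\eta$,
\begin{equation}\label{eq:kernel}
k(z,w)=(1+o(1))\,\varphi_\sigma(w-az')+O(e^{-\sqrt\ell/4}).
\end{equation}
\end{lemma}

\begin{proof}
Hypothesis $i$ is rejected if and only if $|X_i|\ge T_i$, and in that case
$R^\gamma=R_i^\gamma=2m\Pb(T_i)/\alpha$. Given $W$, the variables $X_i$ and $T_i$
are independent. This proves \eqref{eq:loo}.

The function $k(z,\cdot)$ is the density of $W$ given $X_i\ge z$. Hence
$k(z,w)=\E\,\varphi_\sigma(w-aY)$, where $Y$ is a unit Gaussian conditioned to
exceed $z$. Outside an event of probability at most
$e^{-\eta\ell}=e^{-\sqrt\ell}$, we have $|Y-z'|\le2\eta$. If $|w-az'|\le D$, the
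ratio of $\varphi_\sigma(w-aY)$ to $\varphi_\sigma(w-az')$ is then
$e^{O(D\eta)}=1+o(1)$. Otherwise both densities are $O(e^{-\sqrt\ell/4})$.
\end{proof}

Let $N(z,w)=\sum_j\Pro(|X_j|\ge z\mid W=w)$.

\begin{lemma}\label{lem:conc}
Fix $c_0>0$ and let $\zeta\in\cZ$. Given $W=w$, each of the following conclusions
holds with probability $1-O(e^{-m^c})$.
\begin{enumerate}
\item[(a)] If $N(z,w)\le(1-c_0\eta)r(z)$ on $[\ell,\zeta-\eta]$, then
$T_i\ge\zeta-\eta$.
\item[(b)] If $\zeta+\eta\in\cZ$ and $N(z,w)\ge(1+c_0\eta)r(z)$ on
$[\zeta+\eta/2,\zeta+\eta]$, then $T_i\le\zeta+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The count $\#\{j\ne i:|X_j|\ge z_r\}$ is a sum of independent Bernoulli variables
with mean within one of $N(z_r,w)$, and $R_i$ is the largest $r$ for which it
reaches $r-1$. In (a), Chernoff's inequality bounds the probability of reaching
$r-1$ by $e^{-c\eta^2r}$ whenever $z_r\le\zeta-\eta$. Since $r\ge m^c$, a union
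bound applies. In (b), $r(\cdot)$ falls by a factor of at least $e^{\sqrt\ell/2}$
across the interval, which therefore contains some $z_r$. Apply Chernoff's
inequality at this $r$.
\end{proof}

In the model \eqref{eq:model},
\begin{equation}\label{eq:N}
N(z,w)=\sum_{j=1}^m\Pb\Big(\frac{z+aw+\mu_j}\sigma\Big)
+\sum_{j=1}^m\Pb\Big(\frac{z-aw-\mu_j}\sigma\Big).
\end{equation}
We call these $2m$ summands the lower and the upper \emph{terms}. The argument $d$
of $\Pb$ is the \emph{depth} of the term. Its \emph{shift} is $-\mu_j$ for a lower
term and $\mu_j$ for an upper term.

Put $g=\Pb^{-1}(N/2m)$, which is positive because $N<m$. The function
$\varphi\circ\Pb^{-1}$ is concave, so Jensen's inequality gives
$(2m)^{-1}\sum\varphi(d)\le\varphi(g)$, that is, $\partial_zg\le1/\sigma$. On the
other hand, on $\cZ$,
\[
h'(z)=\frac{\Lambda(z)}{\gamma\Lambda(h(z))}\ge\frac1{\sigma U(t_*)+o(1)} .
\]
Consequently,
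\begin{equation}\label{eq:mono}
\partial_z(h-g)\ge c\quad\text{on }\cZ,\qquad h(\ell)-g(\ell,w)<0 .
\end{equation}
Let $\tau(w)$ be the unique solution of $N(z,w)=r(z)$ in $\cZ$, and put
$\tau(w)=t_*\ell$ if there is none. The function $\tau$ is continuous, and it is
continuously differentiable where $\tau<t_*\ell$. For the two signs of the factor,
which we call the two \emph{sides}, define
\[
\xi_\pm(w)=w-a\tau(\pm w),\qquad \Omega_\pm=\{w:|\xi_\pm(w)|<D\},\qquad
I_\pm=\int_{\Omega_\pm}\varphi_\sigma(\xi_\pm(w))\,dw .
\]

\begin{proposition}\label{prop:reduce}
If $\pi_0<\ell^{-2}$, then $\sev=o(1)$. If $\pi_0\ge\ell^{-2}$, then
\begin{equation}\label{eq:reduce}
\frac{\sev}\alpha=(1+o(1))\,\pi_0\,\frac{I_++I_-}2+o(1),
\end{equation}
and every $w\in\Omega_\pm$ satisfies
\begin{equation}\label{eq:range}
\tau(\pm w)\le t_+\ell+CD,\qquad a\ell-D<w\le at_+\ell+CD .
\end{equation}
\end{proposition}

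\begin{proof}
Since $k(T_i,\pm w)\le\varphi(w)/\Pb(z_1)$, the range $|w|>2z_1$ contributes
$o(1)$ to \eqref{eq:loo}. The rest is $O(\pi_0\ell)$, which proves the first
claim.

Let $\pi_0\ge\ell^{-2}$ and $\tau=\tau(w)$. Suppose that $|w|\ge a\tau-2D$. The
null hypotheses alone give
\[
r(\tau)\ge N(\tau,w)\ge m_0\Pb\{(\tau-a|w|)/\sigma\}
\ge m_0\Pb(\sigma\tau+2aD/\sigma).
\]
Taking logarithms, $(\tau^2-\ell^2)/\gamma\le\sigma^2\tau^2+O(\ell D)$, and so
$\tau\le t_+\ell+CD$. This proves \eqref{eq:range}.

We claim that, for all $w$,
\[
\E[k(T_i,\pm w)\mid W=w]=(1+o(1))\varphi_\sigma(\pm w-a\tau)+O(e^{-\sqrt\ell/4}).
\]
If $\tau\le t_*\ell-1$, then \eqref{eq:mono} and the bound $\Lambda\ge\Lambda(0)$
on $[0,\infty)$ verify both hypotheses of Lemma~\ref{lem:conc} with $\zeta=\tau$.
The claim follows from \eqref{eq:kernel}. If $\tau>t_*\ell-1$, the previous
paragraph shows that $|w|<a\tau-2D$, and Lemma~\ref{lem:conc}(a) still applies.
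Both sides of the claim are then $O(e^{-\sqrt\ell/4})$. Integrate over
$|w|\le2z_1$ and discard the points with $|\xi_\pm|\ge D$ to obtain
\eqref{eq:reduce}.
\end{proof}

From now on $\pi_0\ge\ell^{-2}$. The SEV is large when $\xi_+$ or $\xi_-$ stays
near zero on a long interval, so we compute their slopes. Let $w\in\Omega_\pm$ and
$z=\tau(\pm w)$, and consider the terms of $N(z,\pm w)$. A term is \emph{opposed}
if its depth increases with $w$ at fixed $z$, and \emph{aligned} otherwise. The
lower terms are opposed on the side $+$ and aligned on the side $-$, and conversely
for the upper terms. To each term we attach
\[
\omega=\frac{\Pb(d)}{r(z)},\qquad u=\frac{\gamma\Lambda(d)}{\sigma\Lambda(z)},
\qquad
\beta=\begin{cases}1+\rho&\text{if it is opposed,}\\
1-\rho&\text{if it is aligned.}\end{cases}
\]
The weights $\omega$ sum to one. Since $aw=\rho z+O(D)$,
\begin{equation}\label{eq:depth}
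d=(\beta z-\text{shift})/\sigma+O(D).
\end{equation}
We call a term \emph{deep} if $d>h(z)+D$.

\begin{lemma}\label{lem:slope}
For $w\in\Omega_\pm$ and $z=\tau(\pm w)$,
\begin{equation}\label{eq:slope}
\xi_\pm'(w)=\frac{\sum\omega(1-\beta u)}{\sum\omega(1-u)} .
\end{equation}
The sum of $\omega(1+u)$ over the deep terms is $O(e^{-\sqrt\ell/4})$. Every other
term has $u\le U(z/\ell)+O(D/\ell)\le\gamma+o(1)$. Consequently,
\begin{equation}\label{eq:speed}
\xi_\pm'(w)\ge Q(z/\ell)-O(D/\ell),\qquad
Q(t)=\frac{1-(1+\rho)U(t)}{1-U(t)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\dot z$ be the derivative of $\tau(\pm w)$ with respect to $w$. We have
$r'=-r\Lambda/\gamma$. Differentiating $N=r$ gives
$\sum\omega u\{\dot z+(\beta-1)/a\}=\dot z$. As $\xi_\pm'=1-a\dot z$, this is
\eqref{eq:slope}; the denominator is at least $1-\gamma-o(1)$ by the estimates
that follow.

A deep term has $\Pb(d)(1+u)\le C\varphi(h+D)$, where $h=h(z)$. There are at most
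$2m$ of them and $r(z)=2m\Pb(h)$, so their total is at most
$C\Lambda(h)e^{-D^2/2}$. Any other term has $u\le\gamma(h+D+1)/(\sigma z)$, to
which we apply \eqref{eq:h} and \eqref{eq:range}. Once the deep terms are removed,
\eqref{eq:slope} is a weighted mean of the ratios $(1-\beta u)/(1-u)$. Each is at
least $\{1-(1+\rho)u\}/(1-u)$, which decreases in $u$.
\end{proof}

The function $Q$ is decreasing, and $Q(t_+)$ has the sign of $1-\gamma(1+\rho)$.
This accounts for the three cases of Theorem~\ref{thm:main}.

We will use the following observation several times. Suppose that $\xi_\pm'>0$ on
$\Omega_\pm\cap\mathcal I$ for an interval $\mathcal I$. Within $\mathcal I$, every
level in $(-D,D)$ can then be crossed only upwards. So $\Omega_\pm\cap\mathcal I$
is an interval, and a change of variables gives
\begin{equation}\label{eq:cov}
\int_{\Omega_\pm\cap\mathcal I}\varphi_\sigma(\xi_\pm)\,dw
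\le\sup_{\Omega_\pm\cap\mathcal I}\frac1{\xi_\pm'} .
\end{equation}
If $\mathcal I=\mathbb{R}$, every level is attained, and also
$I_\pm\ge(1-o(1))\inf_{\Omega_\pm}1/\xi_\pm'$.

\subsection{A particular case: a common effect}\label{sec:common}

In all our examples $m_1=\lceil m/\ell\rceil$, so that $\pi_0\to1$.

\paragraph{The case $\gamma(1+\rho)<1$.}
For $\beta=1\pm\rho$, the function $\beta t-\sigma H(t)$ has derivative
$\beta-1/U<0$ on $(1,t_+]$. It decreases from $1+\rho$ to $2\rho t_+$ if
$\beta=1+\rho$, and from $1-\rho$ to $0$ if $\beta=1-\rho$. Hence the equation
\begin{equation}\label{eq:common}
\sigma H(t)=(\beta t-\Delta)^+,\qquad 1\le t\le t_+,
\end{equation}
can be solved for both values of $\beta$ if and only if $\Delta\ge2\rho t_+$. The
solution $t_\beta(\Delta)$ is unique, and equals $1$ when $\Delta\ge\beta$. Put
\[
f_\beta(u)=\frac{1-u}{1-\beta u},\qquad
F(\Delta)=\sum_{\beta=1\pm\rho}f_\beta\big(U(t_\beta(\Delta))\big).
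\]

\begin{lemma}\label{lem:F}
The function $F$ is continuous, decreases strictly on $[2\rho t_+,1+\rho]$ and
equals $2$ afterwards. Its maximum is $F(2\rho t_+)=2K^*$.
\end{lemma}

\begin{proof}
For $\Delta<\beta$ let $t=t_\beta(\Delta)$ and $S_\beta=t(1-\beta U(t))>0$.
Substituting $\Delta=\beta t-\sigma H(t)$ and $t^2=1+\gamma H(t)^2$ shows that
\[
S_\beta^2=1+\gamma(\Delta^2-\beta^2)/\sigma^2 .
\]
From $d\Delta/dt=-(1-\beta U)/U$, the formula for $U'$, and
$f_\beta'(u)=(\beta-1)/(1-\beta u)^2$, we get
\begin{equation}\label{eq:df}
\frac{d}{d\Delta}f_\beta\big(U(t_\beta(\Delta))\big)
=-\frac{(\beta-1)\gamma}{\sigma^2S_\beta^3}.
\end{equation}
For $\Delta\ge\beta$ the summand equals one. Since $S_{1+\rho}<S_{1-\rho}$ when
$\Delta<1-\rho$, the monotonicity follows.

At $\Delta=2\rho t_+$ the first summand is
$f_{1+\rho}(\gamma)=1+\gamma\rho/\{1-\gamma(1+\rho)\}$. For the second, write
$S^2=b+\gamma\Delta^2/\sigma^2$, which is $S_{1-\rho}^2$ when $\Delta<\sigma^2$. A
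primitive of $S^{-3}$ is $\Delta/(bS)$, and $S=1$ at $\Delta=\sigma^2$.
Integrating \eqref{eq:df}, the second summand is
\[
1-\frac{\gamma\rho}b\Big[1-\frac{\Delta}{\sigma^2S}\Big]^+ .
\]
At $\Delta=2\rho t_+$ we have
$\sigma^4S^2/\Delta^2=1-b+b^2\sigma^4/(4\rho^2)$, which gives $2K^*$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Fix $\Delta>2\rho t_+$ and give every alternative the mean $-\Delta\ell$. Take any
sequence of points $w\in\Omega_\pm$ on one side, let $\beta=1\pm\rho$, and pass to
a subsequence along which $\tau(\pm w)/\ell\to t\in[1,t_+]$. By \eqref{eq:depth},
the $m_1$ lower terms of the alternatives have
\[
d^+/\ell\to(\beta t-\Delta)^+/\sigma<\sigma t .
\]
All other terms have $\sigma t-o(1)\le d/\ell\le C$, so their $u$ is bounded and
their total weight is $O(e^{-c\ell^2})$. Taking logarithms in $N=r$ now gives
\eqref{eq:common}, so $t=t_\beta(\Delta)$. By \eqref{eq:slope},
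$1/\xi_\pm'(w)\to f_\beta(U(t))$. Since the sequence was arbitrary, the
convergence is uniform on $\Omega_\pm$. By \eqref{eq:cov} and the sentence after
it, $I_++I_-\to F(\Delta)$. Hence $\sev/\alpha\to F(\Delta)/2$. Let
$\Delta\downarrow2\rho t_+$ and apply Lemma~\ref{lem:F}, which also shows that
$K^*>1$.
\end{proof}

\paragraph{The case $\gamma(1+\rho)=1$.}
Now $1-\gamma=\gamma\rho$, $b=2\gamma\rho$ and $Q(t_+)=0$. A direct calculation
gives
\[
\kappa:=-\frac{Q'(t_+)}a=\frac{2^{3/2}}{\sigma^2\sqrt\gamma},\qquad
\frac J2\Big(\frac{\ell}{2\kappa\sigma}\Big)^{1/2}
\sim\frac J4\{\gamma^2\rho(1-\rho)\log m\}^{1/4}.
\]
We use the coordinate $x$ defined by $w=at_+\ell-x\sqrt\ell$. On $\Omega_\pm$,
with $z=\tau(\pm w)$,
\begin{equation}\label{eq:x}
t_+-z/\ell=x/(a\sqrt\ell)+O(\ell^{-3/4}).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Fix $y_0>0$, let $x_0=(2\sigma y_0/\kappa)^{1/2}$, and fix $\eps>0$ with
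$\eps<x_0<1/\eps$. Let $w_0$ correspond to $x_0$, and put $\zeta=w_0/a$. Give
every alternative the mean $-\Delta_m$, where
\[
m_1\Pb\big[\{(1+\rho)\zeta-\Delta_m\}/\sigma\big]=r(\zeta).
\]
By \eqref{eq:h}, $\Delta_m\sim2\rho t_+\ell>0$.

Consider a pair $(z,w)$ with $\eps\le x\le1/\eps$ and $|w-az|<D$. By \eqref{eq:h},
\[
\sigma z-h(z)=\sigma z\{1-U(z/\ell)/\gamma\}+O(\sqrt{\log\ell})\ge c\sqrt\ell .
\]
Every term other than the lower terms of the alternatives has depth at least
$\sigma z-CD$, and is therefore deep. At $(\zeta,w_0)$ this gives
$N=(1+o(1))r(\zeta)$, so $\xi_+(w_0)=o(1)$ by \eqref{eq:mono}.

At a point of $\Omega_+$ with $\eps\le x\le1/\eps$, it shows that the $m_1$
identical opposed terms of the alternatives carry weight $1-o(1)$. Their depth is
then $h(z)+o(1)$, so $u=U(z/\ell)+O(D/\ell)$. Thus
$\xi_+'=Q(z/\ell)+O(D/\ell)$, and \eqref{eq:x} gives
$d\xi_+/dx=-\kappa x+o(1)$. Starting from $x_0$, the function $\xi_+$ stays
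bounded, so we remain in $\Omega_+$, and
\[
\xi_+=\sigma y_0-\kappa x^2/2+o(1),\qquad \eps\le x\le1/\eps .
\]
Letting $m\to\infty$ and then $\eps\to0$,
\[
\liminf\frac{I_+}{\sqrt\ell}
\ge\int_0^\infty\varphi_\sigma(\kappa x^2/2-\sigma y_0)\,dx
=\frac1{\sqrt{2\kappa\sigma}}\int_0^\infty\frac{\varphi(y-y_0)}{\sqrt y}\,dy .
\]
The last integral is continuous in $y_0$ and increasing for $y_0\le0$, so its
supremum over $y_0>0$ is $J$. Apply \eqref{eq:reduce}.
\end{proof}

\subsection{A second particular case: spread effects}\label{sec:spread}

We now choose the effects so that the threshold stays close to $W/a$ over a range
of $W$ whose length is of order $\ell$. The null statistics follow
\eqref{eq:model}. The alternatives are $X_j=-\Delta_j+a_1W+\sigma_1Z_j$, with a
fixed $a_1\in(0,1)$ and $\sigma_1^2=1-a_1^2$. We assume that
\begin{equation}\label{eq:cond}
\sigma_1<\gamma\sigma(1+aa_1),\qquad a_1\sigma^2\le a .
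\end{equation}
Put $v=\sqrt\gamma(1+aa_1)$, $\nu=(v^2-\sigma_1^2)^{1/2}$ and $t_-=v/\nu$. The
first condition says that $\nu>0$ and $t_-<t_+$. The effects are the Gaussian
quantiles
\[
\Delta_j=\nu\,\Pb^{-1}(j/M),\qquad j=1,\dots,m_1,\qquad M=(2m/\alpha)^{1/\gamma}.
\]

\begin{proposition}\label{prop:spread}
Under \eqref{eq:cond}, this configuration has
\[
\frac{\sev}\alpha\ge(1-o(1))\,\frac{a(t_+-t_-)\ell}{2\sigma\sqrt{2\pi}} .
\]
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. Let $\zeta\in[(t_-+\eps)\ell,(t_+-\eps)\ell]$ and
$w=a\zeta$. We verify both hypotheses of Lemma~\ref{lem:conc}, uniformly in
$\zeta$. On $\cZ$,
\[
\ell^{-C}Me^{-z^2/(2\gamma)}\le r(z)\le Me^{-z^2/(2\gamma)} .
\]
The lower tails of the alternatives contribute to $N(z,w)$ the amount
\[
B(y)=\sum_{j\le m_1}\Pb\{(y-\Delta_j)/\sigma_1\},\qquad y=z+aa_1\zeta .
\]

First let $\ell\le z\le\zeta-\eta$, so that $y/v\ge(z+c\eta)/\sqrt\gamma$. The
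summands of $B$ decrease in $j$. Comparing with an integral,
\[
B(y)\le M\int_0^1\Pb\Big(\frac{y-\nu\Pb^{-1}(p)}{\sigma_1}\Big)dp
=M\Pb(y/v)\le\ell^Ce^{-c\sqrt\ell}\,r(z).
\]
The upper tail of an alternative is at most its lower tail as soon as
$\Delta_j\ge aa_1\zeta$. This holds for every $j$, because
\[
\frac{\Delta_{m_1}}\ell\to\frac\nu{\sqrt\gamma}=\frac{1+aa_1}{t_-}
>(1+aa_1)\,b\,t_+\ge aa_1t_+ .
\]
The last step uses $b>a^2$ and the second condition in \eqref{eq:cond}. The null
hypotheses contribute at most $2m\Pb\{(z-a^2\zeta)/\sigma\}$. The difference
$(z-a^2\zeta)/\sigma-\ell H(z/\ell)$ decreases on $[\ell,\zeta]$, since
$H'>1/\sigma$, and it is at least $c\ell$ at $z=\zeta$. By \eqref{eq:h}, the null
contribution is $o(r(z))$. Altogether $N(z,w)=o(r(z))$.

Next let $\zeta+\eta/2\le z\le\zeta+\eta$, so that
$\zeta/\sqrt\gamma\le y/v\le(z-c\eta)/\sqrt\gamma$. Put
$n=\lfloor M\Pb(\nu y/v^2)\rfloor$. We have
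\[
(1+c)\ell/\sqrt\gamma\le\nu y/v^2\le z/\sqrt\gamma .
\]
The first inequality and $r(\ell)=m$ give $n\le m_1$, and the second gives
$n\to\infty$. For $j\le n$ we have $\Delta_j\ge\nu^2y/v^2$. Since
$\nu^2+\sigma_1^2=v^2$,
\[
B(y)\ge n\,\Pb(\sigma_1y/v^2)\ge\ell^{-C}Me^{-y^2/(2v^2)}
\ge\ell^{-C}e^{c\sqrt\ell}\,r(z).
\]

Lemma~\ref{lem:conc} and \eqref{eq:kernel} now give
$\E[k(T_i,w)\mid W=w]\to\varphi_\sigma(0)$, uniformly on an interval of length
$a(t_+-t_--2\eps)\ell$. Insert this in \eqref{eq:loo} and let $\eps\to0$.
\end{proof}

For $a_1=a$, condition \eqref{eq:cond} reduces to $\gamma(1+\rho)>1$, and
\begin{equation}\label{eq:tminus}
t_-=\Big(1-\frac{1-\rho}{\gamma(1+\rho)^2}\Big)^{-1/2}.
\end{equation}
This proves the lower bound in Theorem~\ref{thm:main}(iii). For $a^2=1/2$ and any
$\gamma\in(0,1)$, condition \eqref{eq:cond} holds when $a_1$ is close enough to
one. This proves Proposition~\ref{prop:unequal}.

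\section{Exact calculation of the worst case}\label{sec:upper}

We return to the model \eqref{eq:model} with an arbitrary mean vector. By
Proposition~\ref{prop:reduce}, it remains to bound $I_++I_-$ when
$\pi_0\ge\ell^{-2}$. Inequality \eqref{eq:speed} treats each side separately and
gives the right orders of growth. For the constants we must use that the same
terms determine the threshold on both sides.

\begin{lemma}\label{lem:pair}
The following hold uniformly in $\mu$, $w_1\in\Omega_+$ and $w_2\in\Omega_-$.
\begin{enumerate}
\item[(a)] $\max\{\xi_+'(w_1),\xi_-'(w_2)\}\ge1-o(1)$.
\item[(b)] If $\gamma(1+\rho)<1$, both derivatives are positive and
$1/\xi_+'(w_1)+1/\xi_-'(w_2)\le2K^*+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that every sequence $(m,\mu,w_1,w_2)$ with $m\to\infty$ has a
subsequence along which the bounds hold. Write $P_1=(\tau(w_1),w_1)$ and
$P_2=(\tau(-w_2),-w_2)$. Each term of \eqref{eq:N} has a weight $\omega_1$ at
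$P_1$ and a weight $\omega_2$ at $P_2$.

\emph{Step 1: reduction to two terms.}
At $P_1$, discard the deep terms and the terms with $\omega_2>\ell\omega_1$. The
latter have total $\omega_1$-weight at most $1/\ell$. By Lemma~\ref{lem:slope},
$\xi_+'(w_1)$ is within $o(1)$ of a weighted mean of $(1-\beta u)/(1-u)$ over the
remaining terms. Let $\mathsf A$ be a remaining term for which this ratio is
smallest. Choose $\mathsf B$ at $P_2$ in the same way, with the indices exchanged.

Pass to a subsequence along which the two thresholds, divided by $\ell$, converge
to $t_1,t_2\in[1,t_+]$. We may also assume that each of $\mathsf A$ and
$\mathsf B$ is always lower or always upper, and that their shifts, divided by
$\ell$, converge to $\Delta_{\mathsf A},\Delta_{\mathsf B}\in(-\infty,\infty]$.
The value $-\infty$ is excluded because each term is not deep at its own point.
Replacing $\mu$ by $-\mu$ exchanges the sides, so we assume $t_1\ge t_2$.

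Put $h_i=H(t_i)$. For a term with limiting shift $\Delta$ and coefficient
$\beta_i$ at $P_i$, let
\[
\delta_i=(\beta_it_i-\Delta)^+/\sigma .
\]
By \eqref{eq:depth} and \eqref{eq:h}, at $P_i$ this term satisfies
\[
\frac{d^+}\ell\to\delta_i,\qquad u\to u_i=\frac{\gamma\delta_i}{\sigma t_i},\qquad
\frac{2\log(2m\omega_i)}{\ell^2}\to h_i^2-\delta_i^2 .
\]
Since $\mathsf A$ and $\mathsf B$ were not discarded,
\begin{align}
\delta_1\le h_1,\qquad&\delta_1^2-\delta_2^2\le h_1^2-h_2^2
&&\text{for }\mathsf A,\label{eq:A}\\
\delta_2\le h_2,\qquad&\delta_1^2-\delta_2^2\ge h_1^2-h_2^2
&&\text{for }\mathsf B.\label{eq:B}
\end{align}

\emph{Step 2: the side with the lower threshold.}
If $\mathsf B$ is aligned at $P_2$, its ratio $(1-\beta u)/(1-u)$ is at least one.
Suppose that it is opposed at $P_2$, hence aligned at $P_1$. Let $q=h_1-h_2$. As
$H'\ge\sigma$ on $(1,t_+]$, we have $q\ge\sigma(t_1-t_2)$. The identity
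\[
(1-\rho)t_1=(1+\rho)t_2+\sigma^2(t_1-t_2)-2\rho t_2
\]
then gives $\delta_1\le(\delta_2+q-2\rho/\sigma)^+$. On the other hand,
\eqref{eq:B} gives
\[
\delta_1^2\ge\delta_2^2+2qh_2+q^2\ge(\delta_2+q)^2 .
\]
Together these force $\delta_2=q=0$. So $t_1=t_2$, and the ratio of $\mathsf B$
tends to one. In both cases $\liminf\xi_-'(w_2)\ge1$, which proves (a).

\emph{Step 3: reduction to a common effect.}
Let $\gamma(1+\rho)<1$. By \eqref{eq:speed} and \eqref{eq:range}, both derivatives
are at least $Q(t_+)-o(1)>0$. If $\mathsf A$ is aligned at $P_1$, then
$\liminf\xi_+'(w_1)\ge1$. The same holds if $t_1=t_2$, by Step 2 with the sides
exchanged. In these cases (b) follows from $K^*>1$.

Otherwise $t_1>t_2$ and $\mathsf A$ is opposed at $P_1$. By Step 2, $\mathsf B$ is
aligned at $P_2$. Both terms therefore have $\beta_1=1+\rho$ and
$\beta_2=1-\rho$, and
\begin{equation}\label{eq:sum}
\limsup\Big\{\frac1{\xi_+'(w_1)}+\frac1{\xi_-'(w_2)}\Big\}
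\le f_{1+\rho}(u_1(\mathsf A))+f_{1-\rho}(u_2(\mathsf B)).
\end{equation}
With these $\beta_i$, the quantity $\delta_1^2-\delta_2^2$ is a continuous
function of $\Delta$. It decreases strictly from $\infty$ to $0$ on
$(-\infty,(1+\rho)t_1]$ and vanishes afterwards. It equals $h_1^2-h_2^2>0$ at a
unique $\Delta_0$, and $\Delta_{\mathsf B}\le\Delta_0\le\Delta_{\mathsf A}$ by
\eqref{eq:A} and \eqref{eq:B}.

From here on, $\delta_i$ and $u_i$ refer to $\Delta_0$. We have
$\delta_2\le\delta_2(\mathsf B)\le h_2$, and hence
\[
h_1^2-\delta_1^2=h_2^2-\delta_2^2\ge0 .
\]
It follows that $u_1(\mathsf A)\le u_1\le U(t_1)\le\gamma$ and
$u_2\le u_2(\mathsf B)\le\gamma$. On $[0,\gamma]$, $f_{1+\rho}$ increases and
$f_{1-\rho}$ decreases. The right side of \eqref{eq:sum} is thus at most
$f_{1+\rho}(u_1)+f_{1-\rho}(u_2)$.

The last display also shows that $L^2=t_i^2-\gamma\delta_i^2$ does not depend on
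$i$, and that $L\ge1$. Divide $t_i$, $\delta_i$ and $\Delta_0$ by $L$. This leaves
$u_i$ unchanged and gives $\delta_i/L=H(t_i/L)$. So $t_i/L$ solves
\eqref{eq:common} with $\beta=\beta_i$ and $\Delta=\Delta_0/L$, and
$u_i=U(t_i/L)$. By Lemma~\ref{lem:F},
\[
f_{1+\rho}(u_1)+f_{1-\rho}(u_2)=F(\Delta_0/L)\le2K^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
In case (i), Lemma~\ref{lem:pair}(b) and \eqref{eq:cov} give
$I_++I_-\le2K^*+o(1)$, as required.

In the other cases, Lemma~\ref{lem:pair}(a) shows that $\Omega_+$ and $\Omega_-$
cannot both contain a point where the slope is below $1/2$. By \eqref{eq:cov}, one
of $I_+$ and $I_-$ is at most $2$. We write $I$, $\xi$ and $\Omega$ for the other
side.

In case (iii), the number $t_-$ of \eqref{eq:tminus} satisfies
$U(t_-)=1/(1+\rho)$, so $Q(t_-)=0$. Fix a small $\eps>0$. On the part of $\Omega$
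where $w\le a(t_--\eps)\ell$, inequality \eqref{eq:speed} gives $\xi'\ge c$. By
\eqref{eq:cov}, this part contributes $O(1)$ to $I$. By \eqref{eq:range}, the rest
of $\Omega$ has length at most $a(t_+-t_-+\eps)\ell+CD$. Letting $\eps\to0$,
\[
I\le(1+o(1))\,\frac{a(t_+-t_-)\ell}{\sigma\sqrt{2\pi}} .
\]
With \eqref{eq:reduce}, this matches Proposition~\ref{prop:spread}.

In case (ii), use the coordinate $x$ of \eqref{eq:x} and fix $\eps\in(0,1)$. By
\eqref{eq:speed} and the differentiability of $Q$ at $t_+$, there is a fixed
$\eps'>0$ such that
\[
-\frac{d\xi}{dx}\ge(1-\eps)\kappa x
\qquad\text{on }\Omega\cap\{\eps\le x\le\eps'\sqrt\ell\}.
\]
The part of $\Omega$ with $x>\eps'\sqrt\ell$ has $\xi'\ge c$ and contributes
$O(1)$. The part with $x<\eps$ has length at most $\eps\sqrt\ell+CD$ in $w$. The
middle part is an interval, on which $d\xi/dy\le-1$ in the variable
$y=(1-\eps)\kappa x^2/2$. If it is not empty, let $y_1$ be the point of its
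closure where $|\xi|$ is smallest. Then $|\xi|\ge|y-y_1|$ on this interval, which
therefore contributes at most
\[
\sqrt\ell\int_0^\infty\frac{\varphi_\sigma(y-y_1)}{\sqrt{2(1-\eps)\kappa y}}\,dy
\le J\Big\{\frac{\ell}{2(1-\eps)\kappa\sigma}\Big\}^{1/2}.
\]
Letting $\eps\to0$ gives $I\le(1+o(1))J\{\ell/(2\kappa\sigma)\}^{1/2}$. With
\eqref{eq:reduce}, this matches the lower bound of Section~\ref{sec:common}.
\end{proof}

\section{Conclusion}

We determined, to first order, the worst-case SEV of $\SU_\gamma$ for
equicorrelated two-sided Gaussian tests, for all fixed
$\alpha,\gamma,\rho\in(0,1)$. The nominal level is always exceeded for large $m$.
A constant correction of the level suffices exactly when $\gamma<1/(1+\rho)$. This
singles out $\gamma=1/2$ for a reason unrelated to the loss that first suggested
it.

The results are asymptotic. The excess comes from rare values of the common
factor, of order $\sqrt{\log m}$, and the divergence is slow. The formulas should
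therefore not be read as approximations for moderate $m$, and we make no claim of
uniformity near the curve $\gamma(1+\rho)=1$. For general Gaussian correlation
matrices, Proposition~\ref{prop:unequal} gives a lower bound of order
$\sqrt{\log m}$. We have not determined whether this is the worst order in that
larger class.

\begin{thebibliography}{}

\bibitem[Benjamini and Hochberg(1995)]{BH1995}
Benjamini, Y. and Hochberg, Y. (1995).
Controlling the false discovery rate: a practical and powerful approach to
multiple testing.
{\em J. Roy. Statist. Soc. Ser. B}, 57:289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY2001}
Benjamini, Y. and Yekutieli, D. (2001).
The control of the false discovery rate in multiple testing under dependency.
{\em Ann. Statist.}, 29:1165--1188.

\bibitem[Blanchard and Roquain(2008)]{BR2008}
Blanchard, G. and Roquain, E. (2008).
Two simple sufficient conditions for FDR control.
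{\em Electron. J. Stat.}, 2:963--992.

\bibitem[Dobriban(2026)]{Dobriban2026}
Dobriban, E. (2026).
The Benjamini--Hochberg procedure can fail to control the FDR for correlated
two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Finner et~al.(2007)]{FDR2007}
Finner, H., Dickhaus, T., and Roters, M. (2007).
Dependency and false discovery rate: asymptotics.
{\em Ann. Statist.}, 35:1432--1455.

\bibitem[Genovese and Wasserman(2002)]{GW2002}
Genovese, C. and Wasserman, L. (2002).
Operating characteristics and extensions of the false discovery rate procedure.
{\em J. Roy. Statist. Soc. Ser. B}, 64:499--517.

\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026).
How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR?
arXiv:2607.14812.

\bibitem[Meskaldji et~al.(2011)]{Mesk2011}
Meskaldji, D.~E., Van De Ville, D., Thiran, J.-P., and Morgenthaler, S. (2011).
A comprehensive error rate for multiple testing.
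arXiv:1112.4519, revised version.

\bibitem[Meskaldji et~al.(2013)]{Mesk2013}
Meskaldji, D.~E., Thiran, J.-P., and Morgenthaler, S. (2013).
Optimality in multiple comparison procedures. arXiv:1307.2614.

\bibitem[Roquain and Villers(2011)]{RV2011}
Roquain, E. and Villers, F. (2011).
Exact calculations for false discovery proportion with application to least
favorable configurations.
{\em Ann. Statist.}, 39:584--612.

\end{thebibliography}
\end{document}
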